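\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\hat{R}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of Robustness and Tractability for Non-convex M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhang, Mei, Shi and Xu on $\ell_1$-penalized non-convex M-estimators in linear regression with outliers. The theorem says that every stationary point is near the true parameter ({\em robustness}), and that the stationary point is unique when outliers are few ({\em tractability}). Our proof establishes sparsity first. Because the score function is bounded, every stationary point, wherever it lies, has fewer nonzero coordinates than a small multiple of $n/\log p$. On vectors this sparse, a union bound over a grid shows that the empirical Hessian is close to its mean, and both conclusions follow. No cone condition and no separate uniform convergence theorem for gradients are needed. The argument also proves more: the features need not be bounded or have a density, the penalty need not depend on the fraction of outliers, and uniqueness holds with $n\gtrsim s_0\log p$ samples in place of $s_0\log^2p$.
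\end{abstract}

\section{Introduction}

Non-convex losses are used in regression because they can discount gross errors almost completely. Their drawback is that a descent method only promises a stationary point. One would therefore like to know that all stationary points are good estimates, and preferably that there is just one.

We study this question under the gross error model of \citet{huber}. The pairs $(x_i,y_i)\in\R^p\times\R$, $i=1,\dots,n$, are i.i.d.\ with $y_i=\ip{\theta_0}{x_i}+\epsilon_i$. Given $x_i$, the noise $\epsilon_i$ has distribution $(1-\delta)f_0+\delta g$. Here $\delta\in[0,1)$ is the contamination ratio, $f_0$ is fixed, and $g$ is arbitrary and may depend on $x_i$. For a loss $\rho:\R\to\R$, the M-estimator solves
\begin{equation}\label{form}
\min_{\|\theta\|_2\le r}\ \Rn(\theta)+\lambda_n\|\theta\|_1,
\qquad
\Rn(\theta):=\frac1n\sum_{i=1}^n\rho(y_i-\ip{\theta}{x_i}).
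\end{equation}
In the low-dimensional regime $\lambda_n=0$. In the high-dimensional regime $\lambda_n>0$ and $\theta_0$ has at most $s_0$ nonzero coordinates. We call a feasible $\theta$ a {\em stationary point} of (\ref{form}) if it satisfies the first-order condition
\begin{equation}\label{stat}
\ip{\nabla\Rn(\theta)}{\theta-\theta'}\le\lambda_n\big(\|\theta'\|_1-\|\theta\|_1\big)
\qquad\text{for all }\|\theta'\|_2\le r .
\end{equation}
By convexity of the $\ell_1$ norm, this covers every feasible $\theta$ with $0\in\nabla\Rn(\theta)+\lambda_n\partial\|\theta\|_1$, and every local minimizer, including those on the boundary.

The main theorem of \citet[Theorem 3]{zmsx} states that, for a suitable $\lambda_n$, all stationary points are within $O(\delta+\sqrt{s_0\log p/n})$ of $\theta_0$, and that there is only one when this radius is small and $n\gtrsim s_0\log^2p$. Theorem \ref{thm3} below contains that result, with the same critical radii and fewer hypotheses. The proof consists of three choices of $\theta'$ in (\ref{stat}). Let $m$ be a small multiple of $n/\log p$.
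\begin{enumerate}
\item Shrinking $m$ coordinates of $\theta$ toward zero shows that $\theta$ cannot have $m$ nonzero coordinates.
\item Taking $\theta'=\theta_0$ gives the error bound.
\item Taking $\theta'$ to be another stationary point gives uniqueness.
\end{enumerate}
After the first step, the other two involve only segments between sparse vectors. It is then enough to know the gradient at the single point $\theta_0$, and the Hessian on sparse vectors to a {\em fixed} accuracy. The only results we quote are the scalar inequalities of Hoeffding and Bernstein.

\subsubsection*{Related works}
The closest proofs are those of \citet{mbm}, without outliers, and of \citet{zmsx}, who adapt that proof to the gross error model. The argument has four stages. Stationary points are confined to a cone. They are then confined to a small ball. The radius of the ball is used to bound their supports by $O(s_0\log p)$. Finally, a restricted Hessian bound gives uniqueness. The first two stages rest on Theorem 3(a) of \citet{mbm}, an empirical process bound for directional gradients that holds over the whole ball and at every scale of $\|\theta-\theta_0\|_1$. This is where bounded features are used, while the third stage is the origin of the second logarithm. Both restrictions reappear in the landscape theorem of \citet{zx}. We dispense with the empirical process bound and the cone, and replace the third stage by one use of the Cauchy--Schwarz inequality.

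Other results have different conclusions. \citet{loh} treats stationary points in a neighborhood of $\theta_0$, and obtains uniqueness with non-convex penalties. \citet{bp} bound the error of the global minimizer. \citet{ms} study local minima for Gaussian features when $n$ is proportional to $p$, without an $\ell_1$ penalty.

Our ingredients have the following origins. That a bounded score limits the support size is the ``empirical pre-sparsity'' of \citet[Lemma 6]{bc}, proved there for the convex problem of penalized quantile regression. Arguing by contradiction on a subset of the support appears, for the Lasso, in \citet{ftz}. Bounding the gradient deviation by its value at $\theta_0$ plus a multiple of $\|\theta-\theta_0\|_2$ is the localization principle used by \citet{xz}. The $\ell_1$ inequality in the second step is standard \citep{brt}. The population calculation and the third step follow \citet{mbm} and \citet{zmsx}, and our Hessian bound is a fixed-accuracy form of Theorem 3(b) of \citet{mbm}. Our contribution is to apply pre-sparsity to all stationary points of the non-convex problem at the outset, which makes the rest of the earlier argument unnecessary. All of these ingredients are proved below.

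\textbf{Notations.} $B(a,r)$ is the closed Euclidean ball with center $a$ and radius $r$. A vector is $k$-sparse if it has at most $k$ nonzero coordinates, and $v_S$ is the restriction of $v$ to an index set $S$. We write $\Delta=\theta-\theta_0$ throughout, and $(x,y,\epsilon)$ for a generic observation. When $p=1$, read $\log p$ as $\log2$. The number $\pi\in(0,1)$ is a failure probability. Constants may depend on $\pi,\rho,L,\tau,\gamma,r$ and $f_0$, but never on $n,p,s_0,\delta$ or $g$. All references to statements and proofs of \citet{zmsx} are to the 2019 arXiv text; the journal version may differ.

\textbf{Organization.} Section 2 states the population and concentration bounds and applies them in low dimension. Section 3 contains the sparsity lemma and the main theorem. Section 4 gives an example and Section 5 concludes. The proofs are in the Appendix.

\section{M-estimators in the low-dimensional regime}

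Let $\psi=\rho'$ be the score function. We work under the following conditions throughout. They are Assumption 1 of \citet{zmsx} together with their condition on $\theta_0$.

\begin{assumption}\label{assume1}
\leavevmode
\begin{description}
\item[(a)] $\psi$ is odd, twice differentiable and nonnegative on $[0,\infty)$, and $|\psi|,|\psi'|,|\psi''|\le L$.
\item[(b)] $\E x=0$ and $\E e^{\ip{u}{x}}\le e^{\tau^2\|u\|_2^2/2}$ for every $u\in\R^p$.
\item[(c)] $\E[xx^T]\succeq\gamma\tau^2I$, where $0<\gamma\le1$.
\item[(d)] $f_0$ is symmetric, and $h(z):=\int\psi(z+\epsilon)f_0(\epsilon)\,d\epsilon$ is positive for $z>0$, with $h'(0)>0$.
\item[(e)] $\|\theta_0\|_2\le r/3$.
\end{description}
\end{assumption}

By (b), every unit vector $u$ satisfies $\E\ip{u}{x}^2\le\tau^2$ and $\E\ip{u}{x}^4\le c_2\tau^4$ for a numerical constant $c_2\ge3$, which we fix; $c_2=16$ always works. Put
\[
H=\inf\Big\{\frac{h(z)}{z}:\ 0<z\le\frac{8\tau r}{3}\sqrt{\frac{c_2}{\gamma}}\Big\},
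\qquad \mu=H\gamma\tau^2,
\qquad \omega=\frac{\mu}{8(1+r\tau)} .
\]
The function $h$ is odd and continuously differentiable, so (a) and (d) give
\begin{equation}\label{mu}
0<\mu\le h'(0)\gamma\tau^2\le L\tau^2 .
\end{equation}
The two critical radii are those constructed in the proofs of \citet{zmsx}:
\[
\eta_0=\frac{4\delta L\tau}{3(1-\delta)\mu},
\qquad
\eta_1=\frac{(1-\delta)h'(0)\gamma-\delta L}{2\sqrt{c_2}\,\tau L}.
\]
Note that $\eta_0\le\eta_1$ for all sufficiently small $\delta$.

We begin with the population risk $R(\theta)=\E[\rho(y-\ip{\theta}{x})-\rho(\epsilon)]$. Subtracting $\rho(\epsilon)$ keeps it finite for every $g$, and by dominated convergence it may be differentiated twice under the expectation. The next theorem describes $R$ with a margin $\omega$, which will absorb the sampling error.

\begin{theorem}\label{thm1}
Under Assumption \ref{assume1}, the following hold.
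\begin{description}
\item[(a)] If $\theta\in B(0,r)$ and $\|\Delta\|_2>\eta_0$, then
\[
\ip{\nabla R(\theta)}{\Delta}\ge\tfrac34(1-\delta)\mu\|\Delta\|_2\big(\|\Delta\|_2-\eta_0\big)+\omega\|\Delta\|_2^2 .
\]
\item[(b)] If $\eta_0\le\eta_1$, then $\kappa:=\sqrt{c_2}L\tau^3\eta_1\ge2\omega$, and $\nabla^2R(\theta)\succeq\kappa I$ on $B(\theta_0,\eta_1)$.
\end{description}
\end{theorem}

Everything we need to know about the sample, in either regime, is in one lemma.

\begin{lemma}\label{lemma1}
Under Assumption \ref{assume1} there is a constant $K$ with the following property. Let $m\ge1$ be an integer with $n\ge Km\log p$. With probability at least $1-\pi$, for all $2m$-sparse $\theta\in B(0,r+1/\tau)$ and all $2m$-sparse $u\in\R^p$,
\begin{description}
\item[(a)] $\xi:=\nabla\Rn(\theta_0)-\nabla R(\theta_0)$ satisfies $\|\xi\|_\infty\le K\sqrt{\log p/n}$;
\item[(b)] $|\ip{u}{(\nabla^2\Rn(\theta)-\nabla^2R(\theta))u}|\le\omega\|u\|_2^2$;
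\item[(c)] $\frac1n\sum_{i=1}^n\ip{u}{x_i}^2\le2\tau^2\|u\|_2^2$.
\end{description}
\end{lemma}

On this event, suppose that $\theta_0$ and $\theta\in B(0,r)$ are both $m$-sparse. Then $\Delta$ and all points of the segment from $\theta_0$ to $\theta$ are $2m$-sparse. Integrating (b) along the segment gives
\[
\ip{\nabla\Rn(\theta)-\nabla R(\theta)}{\Delta}\ge\ip{\xi}{\Delta}-\omega\|\Delta\|_2^2 .
\]
If also $\|\Delta\|_2>\eta_0$, we may add Theorem \ref{thm1}(a) and obtain
\begin{equation}\label{key}
\ip{\nabla\Rn(\theta)}{\Delta}\ge\tfrac34(1-\delta)\mu\|\Delta\|_2\big(\|\Delta\|_2-\eta_0\big)-\|\xi\|_\infty\|\Delta\|_1 .
\end{equation}
The choice $m=p$ gives the low-dimensional result, which is not needed for Section 3.

\begin{theorem}\label{thm2}
Let Assumption \ref{assume1} hold, let $\lambda_n=0$, and put $\zeta_n=\frac{4K}{3(1-\delta)\mu}\sqrt{p\log p/n}$. There is a constant $C$ such that, if $n\ge Cp\log p$, the following hold with probability at least $1-\pi$.
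\begin{description}
\item[(a)] $\ip{\nabla\Rn(\theta)}{\Delta}>0$ for every $\theta\in B(0,r)$ with $\|\Delta\|_2>\eta_0+\zeta_n$.
\item[(b)] If $\eta_0\le\eta_1$, then $\nabla^2\Rn(\theta)\succeq\omega I$ on $B(\theta_0,\eta_1)$.
\item[(c)] If $2\eta_0\le\eta_1$, then (\ref{form}) has exactly one stationary point $\hat\theta_n$. It is the global minimizer, and $\|\hat\theta_n-\theta_0\|_2\le\eta_0+\zeta_n$.
\end{description}
\end{theorem}

This is Theorem 2 of \citet{zmsx}, with the smallness of $\delta$ in (b) made explicit and with one necessary correction. Their part (a) has radius $2\eta_0$, under a sample size condition free of $\delta$. At $\delta=0$ this would force $\nabla\Rn(\theta_0)=0$, an event of probability zero in the example of Section 4. Our part (a) gives their radius as soon as $K\sqrt{p\log p/n}\le\delta L\tau$.

\section{Penalized M-estimator in the high-dimensional regime}

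When $p\gg n$, Lemma \ref{lemma1} controls the Hessian only at sparse points. The next lemma shows that no other point can be stationary. It is deterministic, and it uses neither the noise distribution nor the distance from $\theta$ to $\theta_0$.

\begin{lemma}\label{lemma2}
Suppose that $|\psi|\le L$, that the bound in Lemma \ref{lemma1}(c) holds, and that $\lambda_n\sqrt m\ge2L\tau$. Then every stationary point of (\ref{form}) has fewer than $m$ nonzero coordinates.
\end{lemma}

Lemma \ref{lemma1} allows $m$ up to order $n/\log p$, and Lemma \ref{lemma2} needs $m$ at least of order $\lambda_n^{-2}$. The two ranges meet at the usual penalty level $\lambda_n\asymp\sqrt{\log p/n}$. This leads to the main theorem.

\begin{theorem}\label{thm3}
Let Assumption \ref{assume1} hold and let $\theta_0$ be $s_0$-sparse for an integer $s_0\ge1$. There are constants $C,C_0,C_2$ such that, if $n\ge Cs_0\log p$, then with probability at least $1-\pi$ the following hold for every $\lambda_n\ge C_0\sqrt{\log p/n}$.
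\begin{description}
\item[(a)] Every stationary point of (\ref{form}) lies in $B(\theta_0,r_s)$, where
\[
r_s=\eta_0+\frac{C_2\sqrt{s_0}\,\lambda_n}{1-\delta}.
\]
\item[(b)] If $r_s\le\eta_1$, then (\ref{form}) has exactly one stationary point, and it is the global minimizer.
\end{description}
\end{theorem}

We compare this with Theorem 3 of \citet{zmsx} in three remarks. First, that theorem assumes in addition that $x$ has a density and that $\|x\|_\infty\le M\tau$ with $M>1$. It takes $\lambda_n=C_0M\sqrt{\log p/n}+C_1\delta/\sqrt{s_0}$, and it requires $n\ge Cs_0\log^2p$ in part (b). This $\lambda_n$ is admissible above for any $C_1\ge0$, so their theorem is a special case of ours. In both proofs the constants depend on $f_0$ through $h$.

Second, the choice $\lambda_n=C_0\sqrt{\log p/n}$ gives the error $O(\delta+\sqrt{s_0\log p/n})$ for all $\delta\le1/2$. Thus $\delta$ need not be known.

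Third, the proof avoids two steps of the earlier argument that do not follow from its hypotheses. The proof of their Lemma 2 bounds $|\ip{x}{\Delta}|$ by $2rM\tau$, which would need an $\ell_1$ bound on $\Delta$ rather than an $\ell_2$ bound. The proof of their Lemma 5 uses $\lambda_n\ge2L\tau\delta$, whereas the theorem supplies only a term of order $\delta/\sqrt{s_0}$.

\section{Example}

Consider Welsch's loss $\rho(t)=(1-e^{-\alpha t^2/2})/\alpha$ with $\alpha>0$, and Gaussian features. This is the setting of the high-dimensional simulations of \citet{zmsx}, which their boundedness assumption excludes.

\begin{corollary}\label{cor1}
Let $\rho$ be Welsch's loss, $x\sim N(0,\tau^2I)$ and $f_0=N(0,\sigma^2)$, and let $\theta_0\in B(0,r/3)$ be $s_0$-sparse. Put $a=1+\alpha\sigma^2$ and $L=\max\{(e\alpha)^{-1/2},1,1.5\sqrt\alpha\}$. Then Theorem \ref{thm3} holds with
\[
\eta_0=\frac{\delta}{1-\delta}\,\frac{4La^{3/2}}{3\tau}\exp\Big(\frac{32\alpha\tau^2r^2}{3a}\Big),
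\qquad
\eta_1=\frac{(1-\delta)a^{-3/2}-\delta L}{2\sqrt3\,\tau L}.
\]
\end{corollary}

\section{Conclusions}

With a bounded score, the $\ell_1$ penalty makes every stationary point sparse before anything is known about its accuracy. Once this is used, the high-dimensional theorem needs no more probability than the low-dimensional one. Both follow from a gradient bound at one point and a Hessian bound of fixed accuracy.

\section{Appendix}

We use the inequalities of Hoeffding and Bernstein in the following form \citep[Sections 2.6--2.8]{vershynin}. Let $\bar W$ be the average of $n$ independent copies of $W$, and let $Z$ satisfy $\E e^{sZ}\le e^{s^2/2}$ for all real $s$. For a numerical constant $c>0$ and all $t>0$,
\begin{equation}\label{tail}
\PP(|\bar W-\E W|>t)\le
\begin{cases}
2\exp(-cnt^2)&\text{if }|W|\le|Z|,\\
2\exp(-cn\min\{t,t^2\})&\text{if }|W|\le Z^2 .
\end{cases}
\end{equation}

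\medskip\noindent\textbf{Proof of Lemma \ref{lemma1}:}
The $j$th coordinate of $\xi$ is a centered average of the terms $-\psi(\epsilon_i)x_{ij}$, which are at most $L|x_{ij}|$ in absolute value. By (\ref{tail}), part (a) fails with probability at most $2p\exp(-cK^2\log p/(L\tau)^2)$. This is at most $\pi/5$ for large $K$.

For (b) and (c), let $w$ be either $\psi'$ or the constant function $L$. In both cases $w$ is bounded by $L$ and $L$-Lipschitz. Put
\[
Q(\theta,u)=\frac1n\sum_{i=1}^nw(y_i-\ip{\theta}{x_i})\ip{u}{x_i}^2,\qquad D=Q-\E Q .
\]
We show that, except with probability $2\pi/5$, $|D(\theta,u)|\le\omega$ for all $2m$-sparse $\theta\in B(0,r+1/\tau)$ and all $2m$-sparse $u\in B(0,1)$. For $w=\psi'$ this is (b). For $w=L$ it gives (c), since $\omega\le L\tau^2$. The failure probabilities then add up to at most $\pi$.

On $\R^p\times B(0,1)$, the $i$th summand is Lipschitz in each argument with constant
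\[
L\max\{\|x_i\|_2^3,\,2\|x_i\|_2^2\}\le L(1+\|x_i\|_2^4).
\]
Also $\E\|x_i\|_2^4\le c_2\tau^4p^2$. By Markov's inequality, except with probability $\pi/5$, the function $D$ is $Ap^2$-Lipschitz in each argument, where $A=10L(1+c_2\tau^4)/\pi$.

Round each coordinate of $\theta$ and $u$ toward zero to a multiple of $\omega/(4Ap^3)$. This increases neither supports nor norms, and it changes $D$ by at most $\omega/2$. A rounded pair is specified by the positions and values of $4m$ coordinates, so there are at most $(A'p^4)^{4m}$ rounded pairs for a constant $A'$. At each of them the summands are at most $L\ip{u}{x_i}^2$ in absolute value. By (\ref{tail}), the probability that $|D|>\omega/2$ at some rounded pair is at most
\[
2(A'p^4)^{4m}\exp\Big(-\frac{cn\omega^2}{4L^2\tau^4}\Big).
\]
This is at most $\pi/5$ when $n\ge Km\log p$ and $K$ is large. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm1}:}
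Let $T=\ip{\Delta}{x}$. By (\ref{mu}),
\begin{equation}\label{eta}
\eta_0\ge\frac{4\delta}{3(1-\delta)\tau}.
\end{equation}

Part (a): Put $Z=T/(\tau\|\Delta\|_2)$ and $q=\sqrt{12/\gamma}$. Then $\E Z^2\ge\gamma$. Since $z^2e^{-qz}$ decreases for $z\ge q$, and $q^2\ge12$,
\[
\E[Z^2;|Z|>q]\le q^2e^{-q^2}\E e^{q|Z|}\le2q^2e^{-q^2/2}=\frac\gamma6\,q^4e^{-q^2/2}\le24e^{-6}\gamma\le\frac\gamma8 .
\]
As $\|\Delta\|_2\le4r/3$, on the event $|Z|\le q$ we have $|T|\le\frac{8\tau r}{3}\sqrt{3/\gamma}$, and so $Th(T)\ge HT^2$. Elsewhere $Th(T)\ge0$. Conditioning on $x$ therefore gives
\begin{align*}
\ip{\nabla R(\theta)}{\Delta}=\E[T\psi(T-\epsilon)]
&\ge(1-\delta)\E[Th(T)]-\delta L\,\E|T|\\
&\ge\tfrac78(1-\delta)\mu\|\Delta\|_2^2-\delta L\tau\|\Delta\|_2\\
&=\tfrac34(1-\delta)\mu\|\Delta\|_2\big(\|\Delta\|_2-\eta_0\big)+\tfrac18(1-\delta)\mu\|\Delta\|_2^2 .
\end{align*}
Finally, $\eta_0<\|\Delta\|_2\le4r/3$ and (\ref{eta}) give $\delta/(1-\delta)<r\tau$. Hence $\frac18(1-\delta)\mu\ge\omega$.

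Part (b): By definition, $2\kappa=(1-\delta)h'(0)\gamma\tau^2-\delta L\tau^2$. For a unit vector $u$ and $\|\Delta\|_2\le\eta_1$, the Lipschitz bound on $\psi'$ and the Cauchy--Schwarz inequality give
\[
\ip{u}{\nabla^2R(\theta)u}\ge\E[\psi'(\epsilon)\ip{u}{x}^2]-L\,\E[|T|\ip{u}{x}^2]
\ge2\kappa-\sqrt{c_2}L\tau^3\|\Delta\|_2\ge\kappa .
\]
By (\ref{eta}) we have $\eta_1\ge\eta_0\ge\delta/\tau$, so $\kappa\ge\delta L\tau^2$. By (\ref{mu}), $2\kappa\ge\mu-2\delta L\tau^2\ge\mu-2\kappa$. Hence $\kappa\ge\mu/4\ge2\omega$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm2}:}
Take $C\ge K$ and apply Lemma \ref{lemma1} with $m=p$. Part (a) is (\ref{key}) combined with $\|\Delta\|_1\le\sqrt p\,\|\Delta\|_2$. Part (b) follows from Theorem \ref{thm1}(b) and Lemma \ref{lemma1}(b), because $\eta_1\le1/\tau$.

In part (c), Theorem \ref{thm1}(b) bounds $\eta_1$ below by a positive constant, and $\eta_1>0$ forces $\delta<1/2$. For large $C$ we thus have $\zeta_n\le\eta_1/2$. By part (a) and (\ref{stat}) with $\theta'=\theta_0$, every stationary point lies in $B(\theta_0,\eta_0+\zeta_n)\subseteq B(\theta_0,\eta_1)$. There $\Rn$ is strictly convex, so there is at most one stationary point. A global minimizer exists by compactness and is stationary. \qed

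\medskip\noindent\textbf{Proof of Lemma \ref{lemma2}:}
Suppose that a stationary point $\theta$ has at least $m$ nonzero coordinates. Let $u_j=\operatorname{sign}(\theta_j)$ on $m$ of them, and $u_j=0$ elsewhere. For small $t>0$, the point $\theta'=\theta-tu$ is feasible and $\|\theta'\|_1=\|\theta\|_1-tm$. So (\ref{stat}) gives
\[
\lambda_nm\le\frac1n\sum_{i=1}^n\psi(y_i-\ip{\theta}{x_i})\ip{u}{x_i}
\le L\Big(\frac1n\sum_{i=1}^n\ip{u}{x_i}^2\Big)^{1/2}\le L\tau\sqrt{2m}.
\]
This contradicts $\lambda_n\sqrt m\ge2L\tau$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm3}:}
Take
\[
C=K,\qquad C_0=\max\{K,\,2L\tau\sqrt{2K}\},\qquad C_2=\frac{8}{3\mu},\qquad m=\Big\lfloor\frac{n}{K\log p}\Big\rfloor,
\]
and work on the event of Lemma \ref{lemma1}, which does not involve $\lambda_n$. Then $\|\xi\|_\infty\le\lambda_n$. Also $m\ge s_0\ge1$, so $m\ge n/(2K\log p)$ and $\lambda_n\sqrt m\ge2L\tau$. By Lemma \ref{lemma2}, all stationary points are $m$-sparse, as is $\theta_0$.

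Part (a): Let $\theta$ be stationary. We may assume $\|\Delta\|_2>\eta_0$. Let $S$ be the support of $\theta_0$. By (\ref{key}), and by (\ref{stat}) with $\theta'=\theta_0$,
\begin{align*}
\tfrac34(1-\delta)\mu\|\Delta\|_2\big(\|\Delta\|_2-\eta_0\big)
&\le\lambda_n\big(\|\theta_0\|_1-\|\theta\|_1+\|\Delta\|_1\big)\\
&\le2\lambda_n\|\Delta_S\|_1\le2\lambda_n\sqrt{s_0}\,\|\Delta\|_2 .
\end{align*}
In the second inequality the coordinates outside $S$ cancel, and the triangle inequality is used on $S$. Dividing by $\frac34(1-\delta)\mu\|\Delta\|_2$ gives $\|\Delta\|_2\le r_s$.

Part (b): Here $\eta_0\le r_s\le\eta_1$. Let $\theta$ and $\theta'$ be stationary, and put $v=\theta-\theta'$. The segment between them lies in $B(\theta_0,\eta_1)\cap B(0,r)$ by part (a). Its points are $2m$-sparse, and so is $v$. Add (\ref{stat}) to the same inequality with $\theta$ and $\theta'$ exchanged, and apply Theorem \ref{thm1}(b) and Lemma \ref{lemma1}(b):
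\[
0\ge\ip{\nabla\Rn(\theta)-\nabla\Rn(\theta')}{v}
=\int_0^1\ip{v}{\nabla^2\Rn(\theta'+tv)v}\,dt\ge(2\omega-\omega)\|v\|_2^2 .
\]
Hence $\theta=\theta'$. A global minimizer exists by compactness and is stationary, so it is the only stationary point. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor1}:}
The score $\psi(t)=te^{-\alpha t^2/2}$ satisfies $|\psi|\le(e\alpha)^{-1/2}$, $|\psi'|\le1$ and $|\psi''|\le1.5\sqrt\alpha$. A Gaussian integral gives $h(z)=a^{-3/2}ze^{-\alpha z^2/(2a)}$. So Assumption \ref{assume1} holds with $\gamma=1$, and we may take $c_2=3$. Then $h'(0)=a^{-3/2}$ and $H=a^{-3/2}e^{-32\alpha\tau^2r^2/(3a)}$, which give the stated radii. \qed

\end{document}
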